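# Randomize-Then-Optimize Without Invertibility for Nonlinear Hierarchical Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomize-then-optimize (RTO) explores a posterior distribution by solving randomly perturbed nonlinear equations. Its theory, including the hierarchical theory of Bardsley and Cui, requires these equations to define a globally invertible map. We remove this requirement by also randomizing the linearization. For every continuously differentiable forward model, the resulting sampler has an explicit density and bounded, unbiased weights. It uses at most $1+\eta$ nonlinear solves per draw on average, for any chosen $\eta>0$. Under local regularity and data-fit conditions, the normalized weights are bounded uniformly in both the parameter dimension and the noise level, even when the posterior concentrates on a curved or disconnected set. This gives uniform convergence rates for pseudo-marginal MCMC. We also show that invertibility is essentially necessary for finite variance when a single linearization is used. We verify the conditions for an elliptic inverse problem and for tomography with Poisson data.

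## 1. Introduction

A Bayesian inverse problem describes an unknown function by its posterior distribution given indirect, noisy data [19]. Sampling this distribution becomes harder in two limits. Refining the mesh raises the parameter dimension $n$. Raising the noise precision $\lambda$ concentrates the posterior near the set of parameters that fit the data, which may be curved and may have several components. In hierarchical problems, $\lambda$ and the parameters of the prior are unknown as well. Agapiou et al. [1] suggested studying pseudo-marginal Markov chain Monte Carlo (MCMC) [2] for nonlinear problems in both limits.

Randomize-then-optimize (RTO) [8, 7] linearizes the forward model at one point and uses the linearization to define a map from parameters to Gaussian variables. Bardsley and Cui [6] use it inside a pseudo-marginal chain. Their main theorem [6, Theorem 3.1] gives the RTO density and its positive importance weights, provided that the map is globally invertible. They also state that the weights then have a finite second moment. Their trust-region variant exchanges invertibility for a derivative bound that must hold uniformly on an unbounded set. Robustness in $n$ is supported by experiments and by the function space limit in [7], but no convergence rate is proved.

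Other work addresses parts of this problem. Ba et al. [5] obtain exact weights for the related randomized maximum likelihood method by computing all critical points of each perturbed objective. The random slicing method of [9] likewise uses all intersection points. Zeltner et al. [23] compensate for missed roots by restarting the solver. Small-noise guarantees for optimization-based importance sampling are known for one nondegenerate mode [11, 18], and mixtures of Laplace approximations at finitely many modes are studied in [10]. Rudolf and Sprungk [17] analyze MCMC for concentration along a linear manifold and leave nonlinear manifolds open. Au et al. [4] demonstrate robustness on nonlinear manifolds numerically.

In this work we prove three groups of results.

1. The invertibility hypothesis can be removed. A modified RTO has an explicit density and bounded, unbiased weights for every $C^1$ forward model, using solvers that may fail or miss roots (Theorem 3.3).
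2. If the data are a quantitatively regular value of the model and can be fitted, the normalized weights are bounded independently of $n$ and $\lambda$ (Theorem 3.8). No modes need to be located or counted. Convergence rates for the pseudo-marginal chain follow (Theorem 4.1).
3. A modification is necessary. For bounded $C^2$ models and one linearization, finite variance forces almost-everywhere invertibility, even if all roots are computed (Proposition 3.9). No bounded number of linearizations gives the uniform weight bound (Example 3.12).

The algorithm draws on several established devices: multiple importance sampling [21], the first-index rule of Karp, Luby and Madras [14], the reverse solver check of Zappa, Holmes-Cerfon and Goodman [22], defensive mixtures [13], and random levels with finite expected cost [16]. The main new step is to show that one explicit list of linearizations reaches each point at an index polynomial in a local condition number, whatever $n$ and $\lambda$ are.

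Section 2 gives the setting, and Section 3 constructs and analyzes the sampler. Section 4 treats the pseudo-marginal chain. Sections 5 and 6 treat the two models considered in [6], and Section 7 discusses limitations. Longer proofs are in Appendix A.

## 2. Hierarchical Bayesian inverse problems

We write $|\cdot|$ for the Euclidean and spectral norms, $\sigma_r(B)$ for the $r$th largest singular value of $B$, and $\phi_n$ for the standard Gaussian density on $\mathbb R^n$. The parameter space also carries an arbitrary norm $\|\cdot\|$, for example the maximum norm. Derivatives with respect to the parameter are measured in the operator norm from $\|\cdot\|$ to $|\cdot|$.

### 2.1. Prior modelling

The prior is $\mathcal N(\bar u,(\delta P_\gamma)^{-1})$, with hyperparameters $\delta$ and $\gamma$. We choose $L$ with $LL^\top=(\delta P_\gamma)^{-1}$ and write $u=\bar u+Lv$, so that $v$ is standard Gaussian a priori. Let $\Pi_k$ be the projection onto the first $\min(k,n)$ coordinates.

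**Assumption 2.1.** There are $M\ge1$ and $\nu>0$ such that $\|\bar u\|\le M$ and, for $\xi\sim\mathcal N(0,I_n)$,
$$\mathbb E\|L(I-\Pi_k)\xi\|\le M(k+1)^{-\nu}\qquad(k\ge0).$$

Conditioning on $\langle v,\xi\rangle$ and applying Jensen's inequality gives
$$\|L(I-\Pi_k)v\|\le 2M(k+1)^{-\nu}|v|.\tag{2.1}$$

### 2.2. Likelihood functions

Throughout, the forward model $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. We factor the likelihood as $\bar{\mathcal L}(\lambda)\ell(u)$ and associate a residual $R(u)\in\mathbb R^m$ with it.

**Definition 2.2 (Gaussian likelihood).** After whitening the data, $y\sim\mathcal N(F(u),\lambda^{-1}I_m)$. We set $R=F-y$, $\bar{\mathcal L}=(\lambda/2\pi)^{m/2}$ and $\ell=e^{-\lambda|R|^2/2}$.

**Definition 2.3 (Poisson likelihood).** The $y_i$ are independent counts with means $\mu_i=\lambda F_i(u)>0$. We set
$$R_i=\sqrt2\big(\sqrt{F_i}-\sqrt{y_i/\lambda}\big),\qquad \bar{\mathcal L}=\prod_i\frac{y_i^{y_i}e^{-y_i}}{y_i!},\qquad \ell=e^{-\sum_i\Delta(y_i,\mu_i)},$$
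where $\Delta(y,\mu)=\mu-y+y\log(y/\mu)$.

The inequalities $2(1-x^{-1/2})\le\log x\le x-1$ give
$$(\sqrt\mu-\sqrt y)^2\le\Delta(y,\mu)\le(\sqrt\mu-\sqrt y)^2\big(1+\sqrt{y/\mu}\big)^2.\tag{2.2}$$
Hence $0<\ell\le e^{-\lambda|R|^2/2}$ for both likelihoods.

Fix an integer $1\le r\le\min(m,n)$ and put $\Lambda=(1+\lambda)^{r/2}$.

**Assumption 2.4.** For each $\epsilon>0$ there is $K(\epsilon)\ge0$ such that the following hold at every $u$, with $\kappa=\exp(K(\epsilon)+\epsilon\|u\|^2)$.

1. $\|\nabla R(u)\|\le\kappa$, and $\nabla R$ is $\kappa$-Lipschitz on $\{u':\|u'-u\|\le1\}$.
2. $\max\{|R(u)|,\ \sigma_r(\nabla R(u)L)\}\ge1/\kappa$.

Condition 2 asks for rank at least $r$ only at parameters that nearly fit the data. It does not require injectivity.

### 2.3. The posterior and its marginal

For fixed hyperparameters $\theta=(\lambda,\delta,\gamma)$, define
$$g(v)=R(\bar u+Lv),\qquad G=\sqrt\lambda\,g,\qquad H(v)=(v,G(v))\in\mathbb R^{n+m}.$$
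The unnormalized conditional posterior is
$$f(v)=\ell(\bar u+Lv)\,\phi_n(v)\le(2\pi)^{-n/2}e^{-|H(v)|^2/2}.\tag{2.3}$$
Let $Z=Z_\theta=\int f$. Given a hyperprior density $p_0$, the marginal posterior is $\pi(\theta)=p_0(\theta)\bar{\mathcal L}(\lambda)Z_\theta/p(y)$.

**Assumption 2.5.** The rank of $\nabla R$ is at most $r$ everywhere, and some $v^\dagger$ satisfies $|v^\dagger|^2-2\log\ell(\bar u+Lv^\dagger)\le M^2$.

The rank condition is automatic when $r=\min(m,n)$. The second condition bounds the minimum of the maximum a posteriori (MAP) objective.

## 3. Randomize-then-optimize without invertibility

The hyperparameters are fixed in this section. Sections 3.1 and 3.2 use none of Assumptions 2.1, 2.4 and 2.5.

### 3.1. RTO with an arbitrary solver

For $A\in\mathbb R^{m\times n}$, the matrix $Q_A=\binom{I_n}{A}(I_n+A^\top A)^{-1/2}$ has orthonormal columns. The RTO map with linearization $A$ is
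$$T_A(v)=Q_A^\top H(v)=(I_n+A^\top A)^{-1/2}\big(v+A^\top G(v)\big),$$
and its absolute Jacobian determinant is
$$D_A(v)=\frac{|\det(I_m+\nabla G(v)A^\top)|}{\det(I_m+AA^\top)^{1/2}}.$$
The equation $T_A(v)=\zeta$ reduces to a system in $\operatorname{rank}A$ unknowns. For Gaussian data and $A=\nabla G(v_*)$, with $v_*$ a reference point, $T_A$ is the map of [6] in whitened coordinates.

**Definition 3.1.** A *chart* is a pair $(A,S)$. Here the *solver* $S$ is a Borel map, defined on a Borel subset of $\mathbb R^n$, with $T_A(S(\zeta))=\zeta$. The solver *fails* outside its domain. The chart *recovers* $v$ if $S(T_A(v))=v$. The *prior chart* is $(0,\mathrm{id})$.

**Lemma 3.2.** If $\zeta$ has density $\varphi$, then $S(\zeta)$ has the sub-probability density
$$\mathbf 1\{S(T_A(v))=v\}\,D_A(v)\,\varphi(T_A(v)).$$

*Proof.* The $C^1$ map $T_A$ is a bijection from the Borel set of recovered points onto the domain of $S$, with inverse $S$. Apply the area formula on that set. ∎

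If $T_A$ is invertible, $S=T_A^{-1}$ and $\varphi=\phi_n$, this is the density of [6, Theorem 3.1]. The corresponding weight is $w_A=f/(D_A\cdot\phi_n\circ T_A)$. In general, one chart misses some points and gives very large weights to others.

### 3.2. Combining charts

Fix $\eta\in(0,\frac12]$, a list of charts $(A_j,S_j)_{j\le N}$ whose last entry is the prior chart, and a level $D_*\in(0,N]$. Write $Q_j,T_j,D_j$ for the objects belonging to $A_j$.

Chart $j$ *accepts* $v$ if it recovers $v$ and $D_j(v)\ge D_*/j$. Let $j(v)$ be the index of the first chart that accepts $v$. The prior chart accepts every point, so $j(v)\le N$. We select charts with probabilities
$$\alpha_j=\eta j^{-3}\quad(2\le j\le N),\qquad\alpha_1=1-\sum_{j=2}^N\alpha_j\ge1-\eta.$$

We also widen the Gaussian perturbation slightly. Take a finite, possibly empty, list of unit vectors $e_k\in\mathbb R^{n+m}$. With probability $\beta_k=\eta/(k(k+1))$, let the *shift* $b$ be a standard Gaussian multiple of $e_k$. With the remaining probability $\beta_0\ge1-\eta$, let $b=0$. Define
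$$\omega(z)=\mathbb E\,e^{\langle b,z\rangle-|b|^2/2}=\beta_0+2^{-1/2}\sum_{k\ge1}\beta_ke^{\langle e_k,z\rangle^2/4}.\tag{3.1}$$
For an independent $z_0\sim\mathcal N(0,I_{n+m})$, let $\varphi_j$ be the density of $Q_j^\top(z_0+b)$. It is an explicit finite mixture of centred Gaussians with covariances $I_n$ and $I_n+Q_j^\top e_ke_k^\top Q_j$.

**Algorithm 3.1 (one weighted draw).**

1. Independently draw $b$, $z_0$ and an index $j$ with probabilities $\alpha_j$.
2. Compute $v=S_j(Q_j^\top(z_0+b))$. If the solver fails or $D_j(v)<D_*/j$, return $W=0$.
3. For each $i<j$, test whether chart $i$ accepts $v$. If one does, return $W=0$.
4. Return $v$ with weight $W=f(v)/\big(\alpha_jD_j(v)\varphi_j(T_j(v))\big)$.

**Theorem 3.3.** For every continuously differentiable forward model and any solvers, the following hold.

(a) The returned point has the everywhere positive sub-probability density
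$$p_{\rm RTO}(v)=\alpha_jD_j(v)\varphi_j(T_j(v)),\qquad j=j(v).$$
Its weight is $w(v)=f(v)/p_{\rm RTO}(v)>0$, and $\mathbb E[Wh(v)]=\int hf$ for every Borel $h\ge0$.

(b) The weights are bounded:
$$w(v)\le\frac{j(v)^4}{\eta D_*\,\omega(H(v))}\le\frac{2N^4}{\eta D_*}.\tag{3.2}$$

(c) The expected number of solves is at most $1+\eta$. Wherever $j(v)=1$, we have $w(v)\le(1-\eta)^{-2}w_{A_1}(v)$.

*Proof.* A point produced by chart $j$ is recovered by that chart, and it is kept exactly when $j(v)=j$. Lemma 3.2 therefore gives (a).

Since $|Q_j^\top z|\le|z|$, (2.3) implies
$$\varphi_j(T_j(v))=\mathbb E\,\phi_n\big(Q_j^\top(H(v)-b)\big)\ge(2\pi)^{-n/2}\,\mathbb E\,e^{-|H(v)-b|^2/2}\ge f(v)\,\omega(H(v)).$$
Part (b) follows from $\alpha_j\ge\eta j^{-3}$, $D_j(v)\ge D_*/j$ and $\omega\ge\frac12$.

A draw with index $j$ uses at most $j$ solves, and $\sum_jj\alpha_j\le1+\eta\sum_{j\ge2}j^{-2}\le1+\eta$. The last claim holds because $\alpha_1\ge1-\eta$ and $\varphi_1\ge(1-\eta)\phi_n$. ∎

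If the first chart is the usual one, the algorithm solves the usual RTO equation with probability at least $(1-\eta)^2$. Like RTO, it needs only first derivatives.

### 3.3. Weights bounded uniformly in dimension and noise

We now specify the charts and the vectors $e_k$.

**Definition 3.4 (coordinate charts).** Let $\mathcal I\subset\{1,\dots,m\}$ and $\mathcal J\subset\{1,\dots,n\}$ each have $r$ elements, and let $x_0\in\mathbb R^r$. Put $A=\sqrt\lambda\,E_{\mathcal I}E_{\mathcal J}^\top$, where $E_{\mathcal I}$ and $E_{\mathcal J}$ consist of the corresponding columns of identity matrices. The equation $T_A(v)=\zeta$ fixes $v_i=\zeta_i$ for $i\notin\mathcal J$. For $x=v_{\mathcal J}$ it reads
$$\psi(x):=\lambda^{-1}x+g_{\mathcal I}(x,v_{\mathcal J^c})=\lambda^{-1}\sqrt{1+\lambda}\,\zeta_{\mathcal J}.\tag{3.3}$$
The solver is Newton's method started at $x_0$. It fails if a Jacobian is singular or if, for some $i\ge0$, step $i$ is longer than $2^{-i}$. Otherwise it converges to a root.

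For $t=1,2,\dots$, *stage* $t$ consists of all such charts with $\mathcal J\subset\{1,\dots,\min(t,n)\}$ and $x_0\in t^{-1}\mathbb Z^r\cap[-t,t]^r$.

From now on the list starts with $j_0\ge1$ arbitrary charts, such as the usual RTO chart, and continues with stages $1,2,\dots$ in order. It is cut off so that the prior chart has position $N=j_0+\lceil\Lambda\rceil$. Entries are generated only when needed. We take $D_*=\tau\Lambda$ for a fixed $\tau\in(0,1]$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $M,\nu,K(\cdot),m,\eta,\tau$ and $j_0$. In particular, they do not depend on $n$ or $\lambda$. For $z=(v,e)\in\mathbb R^n\times\mathbb R^m$, put
$$\|z\|_*=\|Lv\|+\max_i|v_i|/i+|e|.$$

**Lemma 3.5.** Under Assumption 2.1, the vectors $e_k$ can be chosen, independently of $F$, $y$ and $\lambda$, so that $\omega(z)\ge\frac\eta6\exp(a\|z\|_*^2)$ for all $z$. Here $a>0$ depends only on $M$ and $m$.

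*Proof.* See Appendix A.1. ∎

**Lemma 3.6.** Let Assumption 2.1 hold. Suppose that conditions 1 and 2 of Assumption 2.4 hold at $u=\bar u+Lv$ for some $\kappa\ge\max\{1,\|H(v)\|_*\}$. Then
$$j(v)\le C\kappa^{4r(2+3/\nu)}.$$

*Proof.* See Appendix A.2. ∎

**Lemma 3.7.** Under Assumptions 2.1, 2.4 and 2.5, $Z\ge c/\Lambda$.

*Proof.* See Appendix A.3. ∎

**Theorem 3.8.** Run Algorithm 3.1 with the list above and the vectors of Lemma 3.5. Under Assumptions 2.1 and 2.4,
$$0\le W\le C(1+\lambda)^{-r/2}.\tag{3.4}$$
If Assumption 2.5 also holds, then
$$\mathbb EW=Z\qquad\text{and}\qquad 0\le W\le CZ.\tag{3.5}$$
The constant $C$ is independent of the dimension $n$ and of $\lambda\in(0,\infty)$.

*Proof.* Let $h=\|H(v)\|_*$, so that $\|u\|\le M+h$. Put $p=16r(2+3/\nu)$ and $\epsilon=a/(4p)$. Conditions 1 and 2 remain true when $\kappa$ increases. Lemma 3.6 therefore applies with $\kappa=(1+h)\exp(K(\epsilon)+\epsilon\|u\|^2)$, and it gives
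$$j(v)^4\le C\kappa^p\le C(1+h)^pe^{ah^2/2}\le Ce^{ah^2}\le C\omega(H(v)).$$
Now (3.2) gives (3.4). Theorem 3.3(a) and Lemma 3.7 give (3.5). ∎

In particular, $\operatorname{Var}(W/Z)\le C$, and a draw has positive weight with probability at least $1/C$.

### 3.4. Limits of fixed linearizations

We use the Gaussian likelihood in this subsection. The first result shows that better root finding cannot replace the invertibility hypothesis.

**Proposition 3.9.** Let $G$ be $C^2$, fix $A$, and let $\zeta$ have a bounded density. Suppose a procedure assigns possibly random weights $W_i\ge0$ to distinct roots $v_i$ of $T_A(v)=\zeta$, with $\mathbb E\sum_iW_ih(v_i)=\int hf$ for all Borel $h\ge0$.

(a) If $\det\nabla T_A$ takes both signs, then $\sum_iW_i$ has infinite variance.

(b) If $G$ is bounded and the variance is finite, then $T_A(v)=\zeta$ has exactly one root for almost every $\zeta$.

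*Proof.* See Appendix A.4. ∎

**Remark 3.10.** Invertibility is not sufficient for finite variance. The second-moment proposition in Section 3.2 of the February 2020 version of [6] therefore needs a further hypothesis; its proof uses a uniform lower bound on the determinant.

Take $n=m=1$ and $G=\sin$. The MAP point is $0$, so $A=1$, and $T_A(v)=(v+\sin v)/\sqrt2$ is a bijection. However, $\mathbb Ew_A^2\ge\int f^2/D_A=\infty$.

For an example in which $T_A$ is a diffeomorphism, take $G(0)=0$ and $G'(v)=(1-v^2e^{-v^4})\cos v$. Then $G$ is bounded and $1+G'>0$. Within distance $d=e^{-v_0^4/4}$ of each large odd multiple $v_0$ of $\pi$ we have $1+G'\le2d^2$, so the integral again diverges.

**Proposition 3.11.** Suppose a sampler chooses $A$ and a mean vector at random and draws $\zeta$ from the Gaussian with that mean and covariance $I_n$. Suppose it returns at most one root of $T_A(v)=\zeta$, with a weight $W\ge0$ such that $\mathbb E[Wh(v)]=\int hf$ for all Borel $h\ge0$. If $\bar D$ is continuous and $D_A\le\bar D$ for every $A$ in use, then
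$$\operatorname{ess\,sup}W\ge e^{-|H(v)|^2/2}/\bar D(v)\qquad\text{for every }v.$$

*Proof.* For any ball $B$, the area formula gives
$$\int_Bf=\mathbb E[W\mathbf 1_B]\le(\operatorname{ess\,sup}W)\,(2\pi)^{-n/2}\int_B\bar D.$$
Shrink $B$ to $v$. ∎

One can always take $\bar D=\det(\nabla H^\top\nabla H)^{1/2}$. A zero of $g$ at which $\nabla g$ has rank $r_0$ thus forces $\operatorname{ess\,sup}W$ to be at least of order $(1+\lambda)^{-r_0/2}$. So no sampler of this kind satisfies (3.4) unless $\nabla g$ has rank at least $r$ at every zero of $g$.

**Example 3.12 (concentration on a sphere).** Let $m=r=1$, $F(u)=|u|^2$, $y=1$, $\bar u=0$, $L=\operatorname{diag}(1/i)$ and $\|u\|^2=\sum_ii^{1/2}u_i^2$.

Assumption 2.1 holds with $\nu=1/4$. Condition 1 of Assumption 2.4 is immediate. Condition 2 follows from $\sigma_1(\nabla R(u)L)=2|Lu|$ and Hölder's inequality $|u|^5\le\|u\|^4|Lu|$. Assumption 2.5 holds with $v^\dagger=(1,0,\dots,0)$. Hence Algorithm 3.1 has $W\le CZ$ for all $n$ and $\lambda$.

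In contrast, $\det\nabla T_A(v)$ is a positive multiple of $1+2\sqrt\lambda\,AL^2v$. By Proposition 3.9, every single $A\ne0$ gives infinite variance.

Now take any $k<n$ linearizations $A_i$, possibly depending on $\lambda$ and possibly including $A=0$. Some $v$ supported on the first $k+1$ coordinates satisfies $|Lv|=1$ and $A_iL^2v=0$ for all $i$. At this point $D_{A_i}(v)\le1$ and $|H(v)|\le k+1$. Since $Z\le C\lambda^{-1/2}$, Proposition 3.11 gives
$$\operatorname{ess\,sup}W/Z\ge c\,e^{-(k+1)^2/2}\sqrt\lambda.$$

## 4. RTO-within-pseudo-marginal

### 4.1. The chain

Given $\theta$, take any fixed number of independent draws from Algorithm 3.1, set up as in Section 3.3 and measurably in $\theta$. Let $\hat Z$ be their mean weight. If $\hat Z>0$, select one returned point $v$ with probability proportional to its weight. Write $\mathcal R_\theta$ for the law of $x=(v,\hat Z)$.

From a state $(\theta,x)$ with $p_0(\theta)\hat Z>0$, propose $\theta'\sim q(\cdot|\theta)$ and $x'\sim\mathcal R_{\theta'}$. Accept with probability
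$$\min\left\{1,\frac{p_0(\theta')\bar{\mathcal L}(\lambda')\hat Z'\,q(\theta|\theta')}{p_0(\theta)\bar{\mathcal L}(\lambda)\hat Z\,q(\theta'|\theta)}\right\}.$$
As in [2], this kernel $\tilde P$ is reversible for
$$\tilde\pi=\pi(\theta)\,(\hat Z/Z_\theta)\,d\theta\,\mathcal R_\theta(dx).$$
By Theorem 3.3(a), the $(\theta,v)$-marginal of $\tilde\pi$ is the joint posterior.

### 4.2. Dimension and noise scalability

For parts (b) and (c) below, let $\pi_0\propto p_0(\theta)\bar{\mathcal L}(\lambda)/\Lambda$, assumed normalizable. This density involves neither $n$ nor $F$. Let $P$ and $P_0$ be the Metropolis–Hastings kernels with proposal $q$ and targets $\pi$ and $\pi_0$. We write $\operatorname{Gap}$ for the right spectral gap.

**Theorem 4.1.** Let $d_t$ be the total variation distance to $\tilde\pi$ after $t$ steps, maximized over initial states.

(a) For every $C^1$ forward model and any vectors $e_k$, if $q(\theta'|\theta)\ge\varepsilon p_0(\theta')(1+\lambda')^{2m}$, then $d_t\le(1-c\,\varepsilon\,p(y))^t$. Here $c$ depends only on $\eta$, $\tau$ and $j_0$.

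(b) Suppose Assumptions 2.1 and 2.4 hold with common constants on the support of $p_0$, and use the vectors of Lemma 3.5. Let $\mathcal F$ be the set of $\theta$ for which Assumption 2.5 also holds. If $q(\theta'|\theta)\ge\varepsilon\pi_0(\theta')$, then $d_t\le(1-c\,\varepsilon\,\pi_0(\mathcal F))^t$.

(c) In the setting of (b), if $\pi_0(\mathcal F)=1$, then for every proposal density $q$,
$$\operatorname{Gap}(\tilde P)\ge c\operatorname{Gap}(P)\ge c^2\operatorname{Gap}(P_0).$$

*Proof.* For (a) and (b) we use the minorization argument for independence samplers [15]. Suppose $\bar{\mathcal L}\hat Z\le B(\theta)$ and $q(\theta'|\theta)\ge\varepsilon'p_0(\theta')B(\theta')$. With respect to $d\theta'\,\mathcal R_{\theta'}(dx')$, accepted moves have density at least
$$\varepsilon'p_0(\theta')\min\left\{B(\theta'),\ B(\theta)\frac{\bar{\mathcal L}(\lambda')\hat Z'}{\bar{\mathcal L}(\lambda)\hat Z}\right\}\ge\varepsilon'p_0(\theta')\bar{\mathcal L}(\lambda')\hat Z'.$$
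Thus $\tilde P\ge\varepsilon'p(y)\tilde\pi$, and $d_t\le(1-\varepsilon'p(y))^t$.

For (a), the bound (3.2) and $N\le(j_0+2)\Lambda$ allow $B=C(1+\lambda)^{2m}$. For (b), (3.4) allows $B=C\bar{\mathcal L}/\Lambda$, and Lemma 3.7 gives $p(y)\ge c\,\pi_0(\mathcal F)\int p_0B$.

For (c) we follow Andrieu and Vihola [3, Propositions 8 and 10], keeping $v$ in the state. Put $\hat w=\hat Z/Z_\theta\le C$. For $s,s'\ge0$,
$$\min(s\hat w,s'\hat w')\ge C^{-1}\min(s,s')\,\hat w\hat w'.$$
For a function $h(\theta,x)$, let $\bar h(\theta)$ and $\operatorname{Var}_\theta h$ be its mean and variance under $\hat w\mathcal R_\theta$. Inserting the last inequality into the Dirichlet form gives
$$C\,\mathcal E_{\tilde P}(h)\ge\mathcal E_P(\bar h)+\int\bar\alpha(\theta)\operatorname{Var}_\theta h\ \pi(\theta)\,d\theta,$$
where $\bar\alpha(\theta)$ is the probability that $P$ accepts a move from $\theta$. Testing $\mathcal E_P$ on indicators of sets of vanishing measure shows that $\bar\alpha\ge\operatorname{Gap}(P)$ almost everywhere. The right side is therefore at least $\operatorname{Gap}(P)\operatorname{Var}_{\tilde\pi}h$.

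Finally, $c\le\Lambda Z_\theta\le C$, so $\pi/\pi_0$ is bounded above and below by positive constants. The Dirichlet forms and variances of $P$ and $P_0$ are then comparable. ∎

Part (a) accommodates the Gamma hyperpriors of [6], since they have all moments, and $n$ enters its rate only through the evidence $p(y)$. Part (c) bounds the integrated autocorrelation time by $C/\operatorname{Gap}(P_0)$ for every square-integrable function of $u$ and $\theta$.

## 5. Example 1: elliptic inverse problem

In both examples, $\bar u=0$, $\|\cdot\|$ is the maximum norm, and $(\delta,\gamma)$ ranges over a compact subset of $(0,\infty)^2$. The mesh is any sufficiently fine uniform mesh. Constants may depend on this compact set and on the measurement geometry.

**Lemma 5.1.** Let the nodes $s_i$ lie in a fixed cube in $\mathbb R^d$. Suppose that under the prior $\operatorname{Var}u_i\le C$ and $\operatorname{Var}(u_i-u_j)\le C|s_i-s_j|$. Order the nodes so that each is farthest from its predecessors, and let $L$ be the lower Cholesky factor of the covariance. Then Assumption 2.1 holds with $\nu=1/(4d)$ and $M$ independent of $n$.

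*Proof.* See Appendix A.5. ∎

The first model of [6] is $-(e^ux')'=1000\,\delta_{s_0}$ on $[0,1]$, with zero boundary values. There are two sources, $s_0\in\{\frac13,\frac23\}$, and 63 sensors, which we place at $i/64$. The noise is Gaussian and $m=126$. We take $u$ piecewise linear and solve the equation exactly. With $t(s)=\int_0^se^{-u}$ and $T=t(1)$, the solution is
$$x_{s_0}(s)=1000\,t(\min(s,s_0))\,\big(T-t(\max(s,s_0))\big)/T.$$
The finite element precision form used in [6] is uniformly equivalent to the squared $H^1$ norm, so Lemma 5.1 applies.

The sensors and sources cut $[0,1]$ into 66 intervals. Let $\Xi(u)\in(0,\infty)^{66}$ collect the integrals of $e^{-u}$ over them. Then $F=\Phi\circ\Xi$, where $\Phi$ is rational with denominator $T$. Hence $\nabla F$ has rank at most 66, and condition 1 holds with $\kappa=Ce^{C\|u\|}$.

Interpolate one fixed smooth nonnegative bump inside each interval, and write the interpolants as $Lb_i$. Then $|b_i|\le C$. The matrix $\nabla\Xi(u)L[b_1,\dots,b_{66}]$ is diagonal, with entries of modulus at least $ce^{-\|u\|}$. Thus
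$$\sigma_{66}(\nabla\Xi(u)L)\ge ce^{-\|u\|}.\tag{5.1}$$
Moreover, every vector in a given compact subset of $(0,\infty)^{66}$ equals $\Xi(Lv)$ for a uniformly bounded $v$. To see this, start from a constant $u$ that makes all the integrals too small, and adjust each integral separately with its bump.

The map $\Phi$ has a rational left inverse. Put $a_1=t(\frac13)/T$ and $a_2=t(\frac23)/T$. The ratio $x_{1/3}/x_{2/3}$ equals $\rho_1=(1-a_1)/(1-a_2)$ to the left of both sources and $\rho_2=a_1/a_2$ to their right. So
$$a_2=\frac{\rho_1-1}{\rho_1-\rho_2},\qquad a_1=\rho_2a_2.$$
A sensor between the sources then gives both $t(s)$ and $T-t(s)$. This determines $T$, and hence $t$ at every sensor and source. All denominators are at least $ce^{-C\|u\|}$, so the left inverse has derivative at most $Ce^{C\|u\|}$. Therefore $\sigma_{66}(\nabla\Phi)\ge ce^{-C\|u\|}$.

Together with (5.1), this proves Assumption 2.4 with $r=66$, for all data. Suppose now that $y=F(u_{\rm true})+\lambda_0^{-1/2}e$, with $u_{\rm true}$ a bounded function. Matching $\Xi(u_{\rm true})$ as above proves Assumption 2.5 whenever $\lambda/\lambda_0$ is bounded. Thus $W\le CZ$, with $C$ depending on bounds for $\|u_{\rm true}\|$, $|e|$ and $\lambda/\lambda_0$, but not on the mesh or on $\lambda_0$.

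## 6. Example 2: PET imaging

The second model of [6], positron emission tomography (PET), has Poisson data with $F_i=e^{-\Xi_i}$. Here $\Xi_i(u)$ is the integral of $e^u$ along ray $i$. We assume that the rays lie on distinct lines crossing the interior of a square. We take $u$ piecewise constant, and discretize the prior precision $(\gamma-\triangle)^2$ with the five-point Neumann Laplacian.

The eigenfunctions of the negative discrete Laplacian are uniformly bounded sampled cosines. They are indexed by $k\in\mathbb N_0^2$ and have eigenvalues at least $c|k|^2$. Hence the variances are bounded, and
$$\operatorname{Var}(u_i-u_j)\le C\sum_k(1+|k|^2)^{-2}\min\{1,|k|^2|s_i-s_j|^2\}\le C|s_i-s_j|.$$
So Lemma 5.1 applies. Condition 1 again holds with $\kappa=Ce^{C\|u\|}$.

Choose on each ray a smooth bump whose support avoids the boundary and the other rays. The argument of Section 5 gives $\sigma_m(\nabla\Xi(u)L)\ge ce^{-\|u\|}$. It also gives uniformly bounded preimages for vectors in compact subsets of $(0,\infty)^m$.

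Suppose $c_0\le y_i/\lambda\le1-c_0$ for all $i$. At each $u$, either $|R(u)|\ge\sqrt{c_0/2}$, or $\sqrt{F_i(u)}\ge\sqrt{c_0}/2$ for all $i$. Since
$$\nabla R=-2^{-1/2}\operatorname{diag}(\sqrt F)\,\nabla\Xi,$$
condition 2 holds with $r=m$. Solving $\Xi_i=\log(\lambda/y_i)$ gives Assumption 2.5. Hence $W\le CZ$, with $C$ depending on $c_0$ but not on the mesh or the source intensity $\lambda$.

## 7. Discussion

We have shown that RTO can be made exact, with bounded weights, without global invertibility. Under local conditions, the bound survives both mesh refinement and vanishing noise, and it carries over to convergence rates for the hierarchical sampler.

The results have three limitations. First, as in [6], nonlinear solves are treated as exact, and step 3 of Algorithm 3.1 also compares roots exactly. An implementation would use tolerances, whose effect we have not analyzed. Second, the constants in our proofs are large and grow rapidly with $r$. We have run no numerical experiments, and practical efficiency will depend on placing good charts early in the list. Third, in the examples the noise-uniform bounds require $(\delta,\gamma)$ to stay in a compact set. Theorems 3.3 and 4.1(a) have no such restriction.

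## Appendix A. Proofs

### A.1. Proof of Lemma 3.5

We use the following theorem of Talagrand [20, Theorem 2]. There is a universal $C_0$ such that every compact symmetric set $\mathcal T\subset\mathbb R^d$ lies in the closed convex hull of $0$ and a sequence $(t_k)_{k\ge1}$ with
$$|t_k|\le C_0\,(\log(k+1))^{-1/2}\ \mathbb E\sup_{t\in\mathcal T}\langle t,z_0\rangle,\qquad z_0\sim\mathcal N(0,I_d).$$
Apply it to the dual unit ball of $\|\cdot\|_*$. The expectation is $\mathbb E\|z_0\|_*\le M_1:=M+2+\sqrt m$. We obtain $\|z\|_*\le\sup_k\langle t_k,z\rangle$ for all $z$. Since $t_k\to0$ and all norms on $\mathbb R^{n+m}$ are equivalent, a finite initial segment of the sequence suffices. Put $e_k=t_k/|t_k|$ on this segment, with $e_k$ arbitrary if $t_k=0$.

Given $z$, let $x=\|z\|_*^2/(C_0M_1)^2$. Some $k$ satisfies $\langle e_k,z\rangle^2\ge x\log(k+1)$. If $x\ge8$, then (3.1) gives
$$\omega(z)\ge\eta\,2^{-1/2}(k+1)^{x/4-2}\ge\eta\,2^{x/4-5/2}.$$
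If $x<8$, the same final bound follows from $\omega\ge1-\eta\ge\eta$. The lemma follows with $a=\log2/(2C_0M_1)^2$. ∎

### A.2. Proof of Lemma 3.6

Define
$$k=\big\lceil(4M\kappa^2)^{1/\nu}\big\rceil,\qquad\mu=\frac1{2\kappa r\sqrt{mk}},\qquad t=\left\lceil\frac{8M^2\kappa k\sqrt r}{\mu}\right\rceil.$$
Then $\max\{16\kappa^2,\,8/\mu,\,k\kappa,\,r+1\}\le t\le C\kappa^{2+3/\nu}$. It suffices to prove
$$j(v)\le j_0+(3mt^4)^r.\tag{A.1}$$

If $|g(v)|\ge1/\kappa$, then $\lambda\le\kappa^2|G(v)|^2\le\kappa^4$. In this case, and also when $\lambda<2/\mu$, we have $\Lambda\le t^r$. Then $j(v)\le N\le j_0+t^r$. By condition 2, we may therefore assume that $\lambda\ge2/\mu$ and that $J=\nabla g(v)$ satisfies $\sigma_r(J)\ge1/\kappa$.

*Choice of coordinates.* By (2.1),
$$|J(I-\Pi_k)|\le2M\kappa(k+1)^{-\nu}\le1/(2\kappa).$$
Hence $\sigma_r(J\Pi_k)\ge1/(2\kappa)$.

We use the maximal volume argument of [12]. Let $B$ have at most $k$ columns and $\sigma_r(B)>0$. Put $B'=U^\top B$, where $U$ holds the $r$ leading left singular vectors of $B$. Choose $r$ columns $\mathcal J$ that maximize $|\det B'_{\mathcal J}|$. By Cramer's rule, $B'=B'_{\mathcal J}Y$, with all entries of $Y$ in $[-1,1]$. Thus
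$$\sigma_r(B)=\sigma_r(B')\le\sqrt{rk}\,\sigma_r(B_{\mathcal J}).$$
Apply this to the first $\min(k,n)$ columns of $J$. Then apply it to the transpose of the selected columns, with $m$ in place of $k$. We obtain sets $\mathcal I$ and $\mathcal J\subset\{1,\dots,\min(k,n)\}$ with $\sigma_r(J_{\mathcal I\mathcal J})\ge\mu$.

*Convergence of the solver.* Consider (3.3) with $\zeta=T_A(v)$. It has the root $x_*=v_{\mathcal J}$, and
$$\sigma_r(\nabla\psi(x_*))\ge\mu-\lambda^{-1}\ge\mu/2.$$
By condition 1 and (2.1), $\nabla\psi$ is $4M^2\kappa$-Lipschitz within distance $1/(2M)$ of $x_*$. Put $\varrho=\mu/(16M^2\kappa)$. For $|x-x_*|\le\varrho$ we have $\sigma_r(\nabla\psi(x))\ge\mu/4$, so the Newton update $x^+$ satisfies
$$|x^+-x_*|\le\frac4\mu\cdot2M^2\kappa\,|x-x_*|^2\le\tfrac12|x-x_*|.$$
From any start in this ball, step $i$ has length at most $\frac32\varrho2^{-i}\le2^{-i}$, and the solver returns $x_*$.

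For $i\in\mathcal J$ we have $|v_i|\le k\|H(v)\|_*\le t$. The grid of stage $t$ therefore contains a point within $\sqrt r/(2t)\le\varrho$ of $x_*$. The corresponding chart recovers $v$. Since $\lambda\ge1$, its determinant satisfies
$$D_A(v)=\frac{\lambda^r|\det\nabla\psi(x_*)|}{(1+\lambda)^{r/2}}\ge\Lambda(\mu/4)^r\ge\Lambda t^{-r}.\tag{A.2}$$

*Position in the list.* Let $i$ be the position of this chart before the list is cut off. Stage $t'$ has at most $m^rt'^r(2t'^2+1)^r$ entries, so $i\le j_0+(3mt^4)^r$. Since $t-1\ge r$, stage $t-1$ has at least $(2(t-1)^2+1)^r\ge t^r$ entries, so $i\ge t^r$.

If $i<N$, then (A.2) gives $D_i(v)\ge D_*/i$, and chart $i$ accepts $v$. If $i\ge N$, then $j(v)\le N\le i$. In both cases (A.1) holds. ∎

### A.3. Proof of Lemma 3.7

We first show that, for each $\varepsilon\in(0,1]$ and $v\sim\mathcal N(0,I_n)$,
$$\mathbb P\big(|G(v)-G(v^\dagger)|\le\varepsilon\big)\ge c_\varepsilon/\Lambda,\tag{A.3}$$
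where $c_\varepsilon>0$ may also depend on $\varepsilon$.

*Small balls.* Given $s>0$, choose $k$ with $M(k+1)^{-\nu}\le s/4$. Markov's inequality, independence and (2.1) give
$$\mathbb P(\|Lv\|\le s)\ge\tfrac12\,\mathbb P\big(|\Pi_kv|\le s/(4M)\big).$$
Translating a symmetric set by $v^\dagger$ multiplies its Gaussian measure by at least $e^{-|v^\dagger|^2/2}$. Hence, uniformly in $n$,
$$\mathbb P\big(\|L(v-v^\dagger)\|\le s\big)\ge c_s>0.\tag{A.4}$$

We have $|H(v^\dagger)|\le M$ and $\|\bar u+Lv^\dagger\|\le3M^2$. Conditions 1 and 2 thus hold at this point with the constant $\kappa=\exp(K(1)+9M^4)$. Put $J=\nabla g(v^\dagger)$. On the set $\|L(v-v^\dagger)\|\le1$,
$$\|\nabla R\|\le2\kappa,\qquad|\nabla g(v)-J|\le2M\kappa\,\|L(v-v^\dagger)\|.\tag{A.5}$$
If $\lambda\le M^2\kappa^2$, then (A.3) follows from (A.4) with $s=\varepsilon/(2M\kappa^2)$.

*The level set through $v^\dagger$.* Now let $\lambda>M^2\kappa^2$. Then $|g(v^\dagger)|<1/\kappa$, so $\sigma_r(J)\ge1/\kappa$ and $J$ has rank exactly $r$. Let $J=U\Sigma X^\top$ be its compact singular value decomposition. Write $v=v^\dagger+Xx+v_\perp$, with $X^\top v_\perp=0$. Since $X^\top=\Sigma^{-1}U^\top J$,
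$$|x|\le\kappa^2\|L(v-v^\dagger)\|,\qquad\|Lv_\perp\|\le(1+2M\kappa^2)\|L(v-v^\dagger)\|.\tag{A.6}$$

Put $\varrho=1/(16M^2\kappa^2)$ and $\varrho'=\varrho/(8\kappa^2)$. On the region $|x|\le\varrho$, $\|Lv_\perp\|\le\varrho'$, (A.5) gives $|\nabla g-J|\le1/(2\kappa)$. For each such $v_\perp$, the map
$$x\mapsto x-\Sigma^{-1}U^\top\big(g(v)-g(v^\dagger)\big)$$
is therefore a $\frac12$-contraction, and it moves $0$ by at most $2\kappa^2\varrho'=\varrho/4$. It has a unique fixed point $x(v_\perp)$, with $|x(v_\perp)|\le\varrho/2$ and $x(0)=0$. The fixed point is $C^1$ in $v_\perp$ by the implicit function theorem.

On the same region, $U^\top\nabla g$ has rank $r$ and $\nabla g$ has rank at most $r$, so the two matrices have the same kernel. Along the path $v^\dagger+Xx(sv_\perp)+sv_\perp$, $0\le s\le1$, the function $U^\top g$ is constant. Hence $g$ is constant along it too, and
$$g\big(v^\dagger+Xx(v_\perp)+v_\perp\big)=g(v^\dagger).$$

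By (A.5) and (2.1), it follows that $|G(v)-G(v^\dagger)|\le\varepsilon$ whenever
$$\|Lv_\perp\|\le\varrho'\quad\text{and}\quad|x-x(v_\perp)|\le\frac{\varepsilon\varrho}{2\sqrt{1+\lambda}}.$$
The first event has probability at least $c$, by (A.4) and (A.6). The vector $x\sim\mathcal N(-X^\top v^\dagger,I_r)$ is independent of $v_\perp$, and its density is at least $c$ on the unit ball. The second event thus has conditional probability at least $c_\varepsilon/\Lambda$. This proves (A.3).

*The likelihood on this event.* On the event in (A.3) we have $|G|\le M+1$. In the Gaussian case this gives $\ell\ge c$.

In the Poisson case, let $\mu_i^\dagger$ be the means at $v^\dagger$. For $y_i\ge1$, the bound $\Delta(y_i,\mu_i^\dagger)\le M^2/2$ implies $\mu_i^\dagger\ge y_ie^{-1-M^2/2}$. Taking $\varepsilon=\frac12e^{-1/2-M^2/4}$ ensures that $\mu_i\ge\mu_i^\dagger/4$ for these $i$. So $y_i/\mu_i\le C$ for all $i$, and (2.2) gives $\ell\ge c$.

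In both cases, (A.3) yields $Z\ge c/\Lambda$. ∎

### A.4. Proof of Proposition 3.9

Let $B$ bound the density of $\zeta$. For $\varepsilon>0$, put $h=f/(D_A+\varepsilon)$ and $I_\varepsilon=\int hf<\infty$. The area formula gives
$$\mathbb E\sum_ih(v_i)^2\le B\int h^2D_A\le BI_\varepsilon.$$
By the Cauchy–Schwarz inequality, $I_\varepsilon^2\le BI_\varepsilon\,\mathbb E\sum_iW_i^2$. Letting $\varepsilon\to0$, we obtain
$$\mathbb E\Big(\sum_iW_i\Big)^2\ge B^{-1}\int f^2/D_A.$$

If $\det\nabla T_A$ takes both signs, it has opposite signs on some ball and on a translate of that ball. Each segment joining corresponding points of the two balls contains a zero. The determinant is locally Lipschitz, so $1/D_A$ has infinite integral along each such segment. Since $f$ is continuous and positive, Fubini's theorem gives (a).

If $G$ is bounded, then $v+A^\top G(v)$ is a bounded perturbation of the identity. Thus $T_A$ is proper and has degree one. By Sard's theorem, almost every $\zeta$ is a regular value, and the signs of the determinant at its finitely many preimages sum to one. If the variance is finite, these signs all agree by (a). So there is exactly one preimage. ∎

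### A.5. Proof of Lemma 5.1

For $k=0$, the claim is Dudley's entropy bound (see [20]). For $k\ge n$, there is nothing to prove. Let $1\le k<n$ and $\tilde u=L(I-\Pi_k)\xi$.

Since $L$ is lower triangular, $\tilde u$ vanishes at the first $k$ nodes. Let $h_k$ be the largest distance from any node to those $k$ nodes. The first $k+1$ nodes are $h_k$-separated, so $h_k\le Ck^{-1/d}$.

The increments of $\tilde u$ have variance no larger than those of $u$. Therefore $\operatorname{Var}\tilde u_i\le Ch_k$, and
$$\operatorname{Var}(\tilde u_i-\tilde u_j)\le C\min\{h_k,|s_i-s_j|\}\le Ch_k^{1/2}|s_i-s_j|^{1/2}.$$
Dudley's bound now gives $\mathbb E\max_i|\tilde u_i|\le Ch_k^{1/4}\le Ck^{-1/(4d)}$. ∎
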